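# A Rough Stochastic Pontryagin Maximum Principle for Bounded Measurable Drifts and Feedback Laws under Elliptic Fractional Noise with 1/4 < H < 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Pontryagin maximum principle (PMP) with a pathwise adjoint equation for rough differential equations driven by fractional Brownian motion with Hurst index $H\in(1/4,1/2)$. The diffusion coefficient is assumed uncontrolled, sufficiently smooth and uniformly elliptic, and the initial state is independent of the noise. The drift and running cost need only be bounded, Borel, and continuous in the control. The optimization ranges over all Borel feedback laws of a given output, and a constant output gives deterministic controls. In this setting, the result removes all regularity in the state from the drift and running cost in Lew's rough stochastic PMP, and lowers its Hurst threshold from $1/3$ to $1/4$. For Brownian motion, the same proof covers deterministic controls with Hölder drift and running cost. The main step is a bound on all moments of the Jacobian which, for $H<1/2$, depends on the drift only through its supremum norm.

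## 1. Introduction and main results

Discontinuous coefficients are common in stochastic control. They belong to the model when there is dry friction or a penalty for leaving a region, and the controller creates them whenever it uses a bang-bang feedback. We study such problems for rough differential equations (RDEs)
$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t)\,d\mathbf B_t,\qquad t\in[0,T],\tag{1.1}$$
driven by a fractional Brownian motion (fBM) with Hurst index $H$. For $H\neq1/2$ the noise is neither Markov nor a semimartingale, so the usual tools for diffusions with irregular coefficients do not apply.

Lew [1, Theorem 1.1] proved a PMP for (1.1) with deterministic controls and Gaussian rough noise, including fBM with $H>1/3$. Its Hamiltonian is the deterministic one, and its adjoint equation is solved path by path. The drift and all costs must have bounded Lipschitz gradients in $x$, the drift and running cost must be Lipschitz in $u$, and feedback is covered only through a fixed parameterization.

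Two obstacles appear when the closed-loop drift is only measurable. The adjoint equation contains its gradient, which is a distribution. Also, the maximality condition is an expectation, so the adjoint vector must be integrable, whereas the Jacobian bounds of [20, 1] depend on derivatives of the drift. We overcome both obstacles when the noise is elliptic.

**Problem setting.** Fix a nonempty Borel set $U\subseteq\mathbb R^{n_u}$, an output map $y:[0,T]\times\mathbb R^n\to\mathbb R^{n_y}$, and a closed convex set $S\subseteq\mathbb R^q$. A *feedback law* is any Borel map $\kappa:[0,T]\times\mathbb R^{n_y}\to U$. The optimal control problem is
$$
\begin{cases}
\displaystyle\min_\kappa\ \ \mathbb E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big]\\[2mm]
\text{subject to (1.1)},\quad u_t=\kappa(t,y_t),\quad y_t=y(t,x_t),\quad \mathbb E[h(x_T)]\in S.
\end{cases}\tag{OCP}
$$
Constant $y$ and $S=\{0\}$ give the problem of [1]. The choice $y(t,x)=x$ gives state feedback.

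**Assumption 1.1.**

1. $B$ is a $d$-dimensional fBM with $H\in(1/4,1/2]$, and $\mathbf B$ is its natural geometric lift. The initial state $x_0\in L^2(\Omega,\mathbb R^n)$ is independent of $B$.
2. With $N=\lfloor1/H\rfloor$, we have $\sigma\in C_b^{N+2}([0,T]\times\mathbb R^n,\mathbb R^{n\times d})$ and $\sigma\sigma^\top\ge c_\sigma\mathrm{Id}$ for some $c_\sigma>0$.
3. The maps $b$ and $f$ are bounded, Borel, and continuous in the control. The map $y$ is Borel.
4. If $H=1/2$, then in addition $y$ is constant, and $b,f$ are uniformly $\nu$-Hölder in $x$ for some $\nu\in(0,1)$.

For $H>1/3$, the smoothness required of $\sigma$ is $C_b^4$, as in [1]. Under Assumption 1.1, every feedback law gives a unique adapted state (Theorem 3.7).

**Main contributions.** Write $b^\kappa(t,x)=b(t,x,\kappa(t,y(t,x)))$, and similarly $f^\kappa$. The Hamiltonian is
$$\mathcal H(t,x,v,p,\mathfrak p_0)=p^\top b(t,x,v)+\mathfrak p_0f(t,x,v).$$

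**Theorem 1.2 (PMP for irregular drifts and feedback laws).** *Let Assumption 1.1 hold, and let $g,h$ be $C^1$ with bounded derivatives. Let $\kappa$ solve (OCP), with state $x$ and control $u$. Then there are a nonzero multiplier $\mathfrak p=(\mathfrak p_0,\dots,\mathfrak p_q)\in\{-1,0\}\times\mathbb R^q$ and a process $p$, belonging to $L^\ell(\Omega,C([0,T],\mathbb R^n))$ for every $\ell<\infty$, with the following properties.*

*(i)* **Adjoint equation.** *In the pathwise sense of Definition 3.8,*
$$dp_t=-\big(\nabla b^\kappa(t,x_t)^\top p_t+\mathfrak p_0\nabla f^\kappa(t,x_t)\big)dt-\nabla\sigma(t,x_t)^\top p_t\,d\mathbf B_t.\tag{1.2}$$

*(ii)* **Transversality conditions.** *Almost surely,*
$$p_T=\mathfrak p_0\nabla g(x_T)+\sum_{i=1}^q\mathfrak p_i\nabla h_i(x_T).\tag{1.3}$$
*Moreover,*
$$\sum_{i=1}^q\mathfrak p_i\big(z_i-\mathbb E[h_i(x_T)]\big)\ge0\qquad\text{for all }z\in S.\tag{1.4}$$

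*(iii)* **Maximality condition.** *For almost every $t$ and every $v\in U$, almost surely,*
$$\mathbb E\big[\mathcal H(t,x_t,u_t,p_t,\mathfrak p_0)\mid y_t\big]\ \ge\ \mathbb E\big[\mathcal H(t,x_t,v,p_t,\mathfrak p_0)\mid y_t\big].\tag{1.5}$$

The gradients in (1.2) are distributions and include the derivative of the feedback law. The equation nevertheless has a unique solution for each terminal value. The process $p$ is also the limit, in every $L^\ell$, of the classical adjoint vectors of mollified systems, independently of the mollifier (Proposition 3.9). For differentiable data, constant $y$ and $S=\{0\}$, conditions (i)–(iii) are those of [1].

The terminal data can be irregular too. This covers chance constraints, where $h$ is an indicator function.

**Theorem 1.3 (Borel terminal data).** *Let Assumption 1.1 hold, let $g,h$ be Borel with at most linear growth, and let $\kappa$ solve (OCP). Then there are a nonzero $\mathfrak p\in\{-1,0\}\times\mathbb R^q$ satisfying (1.4) and a Borel map $\bar p$ with $\mathbb E\int_0^T|\bar p(t,x_t)|^2dt<\infty$, such that (1.5) holds with $\bar p(t,x_t)$ in place of $p_t$.*

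*Suppose further that $(g_j,h_j)\in C^1_b$ and $(g_j,h_j)(x_T)\to(g,h)(x_T)$ in $L^2$. Let $p^j$ solve (1.2)–(1.3) with $(g_j,h_j)$ in place of $(g,h)$. Then $\mathbb E[p^j_t\mid x_t]\to\bar p(t,x_t)$ in $L^2([0,T]\times\Omega)$.*

**Connections to earlier work.**

- *Rough and fractional maximum principles.* The principles in [2–5] concern problems in which the rough signal is given or may be anticipated. Stochastic principles for fBM appear in [6, 7]. To our knowledge, all of them require a drift that is differentiable in the state.
- *Irregular drifts with Brownian noise.* Menoukeu-Pamen and Tangpi [8] define an adjoint through the Sobolev derivative of the flow. Their state is scalar, their noise is additive, and the measurable part of their drift is uncontrolled. The paper [9] adds a controlled part of bounded variation, and [10] uses dynamic programming. Conditional maximality for output feedback goes back to Fleming [11]. The use of Girsanov's theorem for measurable laws is classical [12, 13].
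- *Regularization by noise.* Integrating a distributional gradient along a noisy path is an idea from [14, 15]. For additive fBM it leads to differentiable flows [16]. Well-posedness with multiplicative noise is studied in [17–19]. Closest to our analysis is the work of Dareiotis, Gerencsér, Lê and Ling [19], who treat autonomous distributional drifts for $H\in(1/3,1/2)$. We follow them in combining conditional integration by parts with Lê's stochastic sewing [21]. We also conjugate by the driftless flow, as in [18]. The additional ingredient needed for control is the integrability of the Jacobian (Theorem 3.5). We know of no earlier bound of this kind for measurable drift and multiplicative fractional noise.

**Remark 1.4 (Scope).** Theorem 1.2 does not contain all of [1], which allows degenerate $\sigma$, other Gaussian processes, and an initial state that depends on the noise.

Ellipticity cannot simply be dropped. Take $n=d=1$, $\sigma(x)=\sin x$, $b(x)=|x|\wedge1$, $f=0$ and $x_0=0$. For any $c\in[-1,1]$ there are smooth, uniformly Lipschitz $b_j\to b$ with $b_j(0)=0$ and $b_j'(0)=c$. Their states vanish identically, and their adjoints are $p_T\exp(c(T-t)+B_T-B_t)$. The limit therefore depends on the approximation.

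**Sketch of proof and paper outline.**

- In Section 2, we absorb the drift into the noise and prove a decoupling inequality for fBM on disjoint intervals.
- In Section 3, we express the linearized equation in the frame of the driftless Jacobian, where it becomes a Young equation. A cutoff makes the conditional estimates on its driver uniform in the past. Counting the dyadic intervals on which the noise or this driver is large then bounds all moments of the Jacobian.
- In Section 4, we expand the cost along needle-like variations, identify the linear term with the adjoint, and conclude by separation.

Section 5 proves existence of optimal state feedback laws for control-affine problems with convex control cost. Section 6 concludes.

## 2. Preliminaries

Assumption 1.1 is in force throughout. Let $(\mathcal F_t)$ be the augmented filtration generated by $x_0$ and $B$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. If $H<1/2$, set $\nu=0$ and read $\|\cdot\|_{C^0}$ as the supremum norm. Fix
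$$\alpha\in\Big(\frac1{N+1},H\Big),\qquad\theta=1-H+\alpha\nu\in\Big(\frac12,1\Big),\qquad\gamma\in\Big(\frac12,\theta\Big).$$
We write $[\,\cdot\,]_\gamma$ for the Hölder seminorm and $\nabla$ for the spatial derivative. For a surjective matrix $D$, let $D^+=D^\top(DD^\top)^{-1}$ be its right inverse. Constants $C$ may depend on $T$, $\sigma$, the dimensions and these exponents.

Let $\mathcal B$ be the space of Borel maps $\phi=(\beta,\phi^0):[0,T]\times\mathbb R^n\to\mathbb R^d\times\mathbb R$ with
$$\|\phi\|:=\sup_t\|\phi(t,\cdot)\|_{C^\nu}<\infty.$$
Such a map encodes the drift $\sigma\beta$ and the running cost $\phi^0$. Each feedback law gives $\phi^\kappa=(\sigma^+b^\kappa,f^\kappa)\in\mathcal B$, with norm bounded independently of $\kappa$.

We call $\phi\in\mathcal B$ *regular* if it is $C^1$ in $x$ with bounded gradient, and *smooth* if it is $C_b^{N+2}$ in $(t,x)$. We say that $\phi_j\to\phi$ *boundedly* if $\sup_j\|\phi_j\|<\infty$ and $\phi_j\to\phi$ almost everywhere. By mollification, each $\phi\in\mathcal B$ is such a limit of smooth maps of norm at most $\|\phi\|$.

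### 2.1 Rough paths, translations, and the driftless flow

Let $\mathscr C$ be the space of geometric $\alpha$-Hölder rough paths. It is the closure of the step-$N$ signatures of smooth paths for the distance $\|\mathbf z-\mathbf z'\|_{[0,T]}$, where
$$\|\mathbf z\|_I=\max_{1\le i\le N}\ \sup_{s<t\text{ in }I}\frac{|\mathbf z^{(i)}_{s,t}|}{(t-s)^{i\alpha}}.$$
The translation of $\mathbf z$ by a Lipschitz path $k$ is given, in the truncated tensor algebra, by
$$(T_k\mathbf z)_{s,t}=\mathbf z_{s,t}+\sum_{j=1}^N\int_{s<t_1<\dots<t_j<t}\mathbf z_{s,t_1}\otimes\dot k_{t_1}\otimes\mathbf z_{t_1,t_2}\otimes\dots\otimes\dot k_{t_j}\otimes\mathbf z_{t_j,t}\,dt_1\cdots dt_j.\tag{2.1}$$
For smooth $z$ this is the signature of $z+k$, so $T_kT_{k'}=T_{k+k'}$. Estimating each term shows that, for $\varepsilon\le1$ and $\|\mathbf z\|_I\le R$,
$$\int_s^t|\dot k|\le\varepsilon(t-s)^\alpha\ \text{ for all }[s,t]\subseteq I\quad\Longrightarrow\quad\|T_k\mathbf z-\mathbf z\|_I\le C_R\,\varepsilon.\tag{2.2}$$
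Likewise, $T_{k_j}\mathbf z_j\to T_k\mathbf z$ in $\mathscr C$ if $\mathbf z_j\to\mathbf z$ and the $\dot k_j$ are uniformly bounded and converge to $\dot k$ in $L^1$.

The driftless solution $X=X(\mathbf z)$ and its Jacobian $M=M(\mathbf z)$ solve
$$dX=\sigma(t,X)\,d\mathbf z,\quad X_0=x_0,\qquad dM=\nabla\sigma(t,X)M\,d\mathbf z,\quad M_0=\mathrm{Id}.$$
They are continuous in $(x_0,\mathbf z)$, the matrices $M_t$ are invertible, and $\|X-x_0\|_\infty$ is bounded by a polynomial in $\|\mathbf z\|_{[0,T]}$ [23, Chapters 10–11]. Set $M_{t,s}=M_tM_s^{-1}$.

**Lemma 2.1 (Local estimates).** *There is $\tau\in(0,1]$ such that the following holds whenever $I=[s,t]$, $|I|\le\tau$, $\|\mathbf z\|_I,\|\mathbf z'\|_I\le3$ and $s\le a<r\le t$.*

*(a) $|X_r-X_a|+|M_{r,a}-\mathrm{Id}|\le C(r-a)^\alpha\le1/2$.*

*(b) If $X_s(\mathbf z)=X_s(\mathbf z')$, then $|X_r(\mathbf z)-X_r(\mathbf z')|+|M_{r,s}(\mathbf z)-M_{r,s}(\mathbf z')|\le C\|\mathbf z-\mathbf z'\|_I$.*

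*(c) The matrix $D_{a,r}=\frac1{r-a}\int_a^rM_{r,t'}\,\sigma(t',X_{t'})\,dt'$ satisfies $D_{a,r}D_{a,r}^\top\ge\frac12c_\sigma\mathrm{Id}$.*

*Proof.* Consider the system for time, $X$ and $M_{\cdot,s}$, with vector fields cut off outside $\{|M-\mathrm{Id}|\le1\}$. These fields are $C_b^{N+1}$, and $N+1>1/\alpha$. Parts (a) and (b) are then the a priori estimate and the local Lipschitz estimate for RDEs [23, Theorems 10.14 and 10.26]. For small $\tau$, part (a) shows that the cutoff is inactive. It also gives $|D_{a,r}-\sigma(s,X_s)|\le C\tau^\alpha$, which proves (c) after decreasing $\tau$. ∎

We also use standard facts on linear Young equations [23, Section 10.7]. For a $\gamma$-Hölder matrix path $A$, the equation $dK=(dA)K$, $K_0=\mathrm{Id}$, has a unique $\gamma$-Hölder solution. It is invertible, with $d(K^{-1})=-K^{-1}dA$. The map $A\mapsto(K,K^{-1})$ is continuous and bounded on bounded sets.

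### 2.2 Fractional Brownian motion: shifts and decoupling

The lift $\mathbf B\in\mathscr C$ is the almost sure uniform limit of the signatures of the dyadic interpolations of $B$, and its norm has all moments [24], [23, Chapter 15]. By scaling and stationarity of increments,
$$\mathbb E\|\mathbf B\|_I^\ell\le C_\ell|I|^{\ell(H-\alpha)}\qquad\text{for all }\ell\ge1.\tag{2.3}$$
Applying (2.1) to the interpolations shows that, almost surely, the lift of $B+k$ is $T_k\mathbf B$ for every Lipschitz path $k$. From now on, $X$ and $M$ are evaluated at $\mathbf B$ unless stated otherwise.

The fBM is a Volterra transform of a Brownian motion $W$ that generates the same filtration. For bounded $\zeta$, adding $\int_0^\cdot\mathcal R\zeta$ to $W$ adds $\int_0^\cdot\zeta$ to $B$. Here $\mathcal R$ is the identity if $H=1/2$, and otherwise [25]
$$(\mathcal R\zeta)_t=c_H\int_0^t(t-s)^{-\frac12-H}(s/t)^{\frac12-H}\zeta_s\,ds.\tag{2.4}$$
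The kernel is dominated by an integrable convolution kernel, so $\mathcal R$ is bounded on $L^1$, $L^2$ and $L^\infty$. We write $\mathcal R\beta$ for the image of $t\mapsto\beta(t,X_t)$, and set
$$\rho^\beta=\exp\Big(\int_0^T\mathcal R\beta\cdot dW-\frac12\int_0^T|\mathcal R\beta|^2dt\Big).$$
Every moment of $\rho^\beta$ is bounded in terms of $\|\beta\|_\infty$.

**Definition 2.2 (Solution).** A continuous adapted process $x$ solves
$$dx_t=(\sigma\beta)(t,x_t)\,dt+\sigma(t,x_t)\,d\mathbf B_t\tag{2.5}$$
if $x=X(\mathbf B^\beta)$ almost surely, where $\mathbf B^\beta:=T_k\mathbf B$ and $k=\int_0^\cdot\beta(t,x_t)\,dt$.

For $H>1/3$ this is the controlled-path notion used in [1]. Indeed, $B$ and $B+k$ control the same paths, and $\int Y\,d(T_k\mathbf B)=\int Y\,d\mathbf B+\int Y\dot k\,dt$. For smooth $\beta$ and any of our $H$, the usual RDE solution satisfies the definition, by approximation with smooth drivers.

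**Lemma 2.3 (Change of measure).** *If $x$ solves (2.5), then for every measurable $F\ge0$,*
$$\mathbb E[F(x_0,\mathbf B^\beta)]=\mathbb E[\rho^\beta F(x_0,\mathbf B)].\tag{2.6}$$
*In particular, $\beta$ determines the joint law of $(x_0,B,x)$.*

*Proof.* Let $\zeta=\mathcal R[\beta(\cdot,x_\cdot)]$, which is bounded and adapted. By Girsanov's theorem, $\widetilde W=W+\int\zeta$ is an $(\mathcal F_t)$-Brownian motion under a measure $\mathbb P'$ that agrees with $\mathbb P$ on $\mathcal F_0$ and satisfies
$$\frac{d\mathbb P}{d\mathbb P'}=\exp\Big(\int_0^T\zeta\cdot d\widetilde W-\frac12\int_0^T|\zeta|^2dt\Big).$$
The fBM associated with $\widetilde W$ is $B+k$, and $x=X(\mathbf B^\beta)$. Hence this density is the functional $\rho^\beta$ evaluated at $(x_0,\widetilde W)$, which gives (2.6). Finally, $x$ and $B=(B+k)-\int\beta(t,x_t)\,dt$ are fixed functions of $(x_0,\mathbf B^\beta)$. ∎

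By (2.6), a functional of $(x_0,\mathbf B)$ that is defined only almost surely can still be evaluated at $\mathbf B^\beta$.

**Lemma 2.4 (Decoupling).** *Let $I_1,\dots,I_m$ be intervals with disjoint interiors, and let each event $E_i$ depend only on the increments of $B$ in $I_i$. Then*
$$\mathbb P\Big(\bigcap_iE_i\Big)\le\prod_i\mathbb P(E_i)^{1/2}.$$

*Proof.* For $H=1/2$ the events are independent. Let $H<1/2$. For a step function $\zeta$, extended by zero to $\mathbb R$,
$$\operatorname{Var}\Big(\int\zeta\cdot dB\Big)=\frac{H(1-2H)}2\iint_{\mathbb R^2}\frac{|\zeta_t-\zeta_s|^2}{|t-s|^{2-2H}}\,ds\,dt.$$
This is a direct computation for indicators of intervals, and the general case follows by polarization. If $\zeta^i$ is supported in $I_i$, then for almost every $(s,t)$ at most two of the differences $\zeta^i_t-\zeta^i_s$ are nonzero. Therefore
$$\operatorname{Var}\Big(\sum_i\int\zeta^i\cdot dB\Big)\le2\sum_i\operatorname{Var}\Big(\int\zeta^i\cdot dB\Big).$$

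Chen, Dafnis and Paouris [22, Theorem 1(i)] prove the following. If centered jointly Gaussian vectors $Y_i$ have joint covariance at most twice its block-diagonal part, then $\mathbb E\prod_iF_i(Y_i)\le\prod_i\|F_i(Y_i)\|_{L^2}$ for all measurable $F_i\ge0$. This gives the lemma for events that depend on finitely many increments. General events follow by approximation in probability. ∎

## 3. RDEs with irregular drift and moment bounds

### 3.1 Conditional integration by parts

Fix a Lipschitz function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\chi_{s,r}=\chi(\|\mathbf B\|_{[s,r]})$. This cutoff is the reason why the constant below is deterministic, although the noise has memory.

**Lemma 3.1.** *Let $s\le a<r\le T$ with $r-s\le\tau$. Let $w$ be bounded and Lipschitz on $\mathbb R^n\times\{|M-\mathrm{Id}|\le1/2\}$, and let $\varphi\in C_b^1(\mathbb R^n)$. Then, almost surely,*
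$$\big|\mathbb E_a[\chi_{s,r}\,w(X_r,M_{r,s})\,\partial_j\varphi(X_r)]\big|\le\frac{C_w}{(r-a)^H}\min\Big\{\big(\mathbb E_a|\varphi(X_r)|^2\big)^{1/2},\ \|\varphi\|_{C^\nu}(r-a)^{\alpha\nu}\Big\}.$$
*The constant depends on $w$ only through its bound and its Lipschitz constant.*

*Proof.* Let $k_0=0$ and $\dot k=(r-a)^{-1}\mathbf 1_{[a,r]}$. Fix $i\le d$. A superscript $\varepsilon$ will denote evaluation at $T_{\varepsilon ke_i}\mathbf B$. This shift does not change $X$ on $[0,a]$. With $D=D_{a,r}$, define
$$G_i=\chi_{s,r}\,w(X_r,M_{r,s})\,(D^+)_{ij},\qquad\Omega'=\{\|\mathbf B\|_{[s,r]}\le3\},$$
where $G_i=0$ when $\chi_{s,r}=0$.

For all $t<t'$ we have $\int_t^{t'}|\dot k|\le(r-a)^{-\alpha}(t'-t)^\alpha$. Let $\varepsilon>0$ be below a small deterministic multiple of $(r-a)^\alpha$. By (2.2), if either $\mathbf B$ or its shift has norm at most $2$ on $[s,r]$, then both have norm at most $3$ and their distance is at most $C\varepsilon(r-a)^{-\alpha}$. Otherwise $G_i=G_i^\varepsilon=0$. Lemma 2.1 therefore gives
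$$|G_i|\le C_w\mathbf 1_{\Omega'},\qquad|G_i^\varepsilon-G_i|\le C_w\,\varepsilon\,(r-a)^{-\alpha}\mathbf 1_{\Omega'}.\tag{3.1}$$
Moreover,
$$X_r^\varepsilon-X_r=\int_0^\varepsilon D^{\varepsilon'}e_i\,d\varepsilon'.\tag{3.2}$$
This is variation of constants for smooth drivers, and it extends to $\mathscr C$ by continuity.

The function $\mathcal R\dot k$ vanishes before time $a$. By (2.4), it is at most $C(r-a)^{-1/2-H}$ on $[a,r]$. Thus $\xi=\int_a^r\mathcal R\dot k\,dW^i$ is Gaussian, independent of $\mathcal F_a$, and satisfies $\mathbb E\xi^2\le C(r-a)^{-2H}$.

Let $Y$ be either $\varphi(X_r)$ or $\varphi(X_r)-\varphi(X_a)$. The Cameron–Martin formula on $[a,r]$ reads $\mathbb E_a[G_i^\varepsilon Y^\varepsilon]=\mathbb E_a[G_iYe^{\varepsilon\xi-\varepsilon^2\mathbb E\xi^2/2}]$. Rearranging,
$$\mathbb E_a[G_i(Y^\varepsilon-Y)]=\mathbb E_a\big[G_iY(e^{\varepsilon\xi-\varepsilon^2\mathbb E\xi^2/2}-1)\big]-\mathbb E_a[(G_i^\varepsilon-G_i)Y^\varepsilon].$$
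Divide by $\varepsilon$ and let $\varepsilon\to0$ along a sequence. By (3.1), (3.2) and dominated convergence,
$$\big|\mathbb E_a[G_i\,\nabla\varphi(X_r)\cdot De_i]\big|\le C_w\,\mathbb E_a\big[\mathbf 1_{\Omega'}|Y|\big(|\xi|+(r-a)^{-\alpha}\big)\big]\le\frac{C_w}{(r-a)^H}\big(\mathbb E_a[\mathbf 1_{\Omega'}Y^2]\big)^{1/2}.$$
Sum over $i$ and use $DD^+=\mathrm{Id}$. The first choice of $Y$ gives the first bound. The second choice gives the second bound, because $|X_r-X_a|\le C(r-a)^\alpha$ on $\Omega'$. ∎

Let $\mu(dt,dx)=dt\,\mathbb P(X_t\in dx)$ be the occupation measure of $X$.

**Corollary 3.2.** *For $r>0$, the law of $X_r$ is absolutely continuous. If $\phi_j\to\phi$ boundedly, then $\phi_j\to\phi$ in $L^2(\mu)$, and $\rho^{\beta_j}\to\rho^\beta$ in every $L^\ell$.*

*Proof.* A finite measure $\mathsf m$ satisfying $|\int\partial_j\varphi\,d\mathsf m|\le C\|\varphi\|_\infty$ for all $j$ and all test functions is absolutely continuous [26, Lemma 2.1.1]. By Lemma 3.1 with $a=s$ and $w=1$, this applies to $\mathsf m=\mathbb E[\chi_{s,r};X_r\in\cdot\,]$. As $s\uparrow r$, (2.3) gives $\chi_{s,r}\to1$ in probability, which proves the first claim. The other claims follow from dominated convergence, Itô's isometry and the moment bounds on $\rho^{\beta_j}$. ∎

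### 3.2 The integrated gradient

We include the running cost as an extra state. Put
$$\hat M=\operatorname{diag}(M,1),\qquad\hat\sigma=\operatorname{diag}(\sigma,1),\qquad Q^\phi_r=\begin{pmatrix}\sigma\nabla\beta&0\\(\nabla\phi^0)^\top&0\end{pmatrix}(r,X_r).$$
For regular $\phi$ and $I=[s,t]$ with $|I|\le\tau$, define
$$A^\phi_a=\int_0^a\hat M_r^{-1}Q^\phi_r\hat M_r\,dr,\qquad A^{\phi,I}_a=\int_s^a\chi_{s,r}\,\hat M_{r,s}^{-1}Q^\phi_r\hat M_{r,s}\,dr\quad(a\in I).$$
Both are linear in $\phi$. On the event $\{\|\mathbf B\|_I\le1\}$,
$$A^\phi_a-A^\phi_s=\hat M_s^{-1}A^{\phi,I}_a\hat M_s\qquad\text{for }a\in I.\tag{3.3}$$

**Proposition 3.3.** *Let $I=[s,t]$ with $|I|\le\tau$.*

*(a) For regular $\phi$ and $\ell\ge2$, we have $\mathbb E_s\big[[A^{\phi,I}]_\gamma^\ell\big]\le C_\ell\|\phi\|^\ell|I|^{\ell(\theta-\gamma)}$ almost surely.*

*(b) If regular maps $\psi_j$ tend to $0$ boundedly, then $[A^{\psi_j,I}]_\gamma\to0$ in probability.*

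*Proof.* We use the dyadic argument behind the stochastic sewing lemma [21]. Let $F$ be the integrand of $A^{\phi,I}$, which is bounded and adapted. Set $\Xi_{a,a'}=\mathbb E_a\int_a^{a'}F_r\,dr$. Each entry of $F_r$ is a finite sum of terms covered by Lemma 3.1, with weights whose bounds depend only on $\sigma$. Hence
$$|\Xi_{a,a'}|\le C\|\phi\|(a'-a)^\theta,\qquad\mathbb E|\Xi_{a,a'}|\le C\int_a^{a'}(r-a)^{-H}\|\phi(r,X_r)\|_{L^2}\,dr.\tag{3.4}$$

Fix $[a,a']\subseteq I$, and let $\Sigma_m$ be the sum of $\Xi$ over its $2^m$ dyadic subintervals. Then $\int_a^{a'}F-\Sigma_m$ is a sum of $2^m$ martingale differences of size $O(2^{-m})$, so it tends to zero in every $L^\ell$.

A subinterval $[t_1,t_3]$ with midpoint $t_2$ contributes $\Xi_{t_2,t_3}-\mathbb E_{t_1}\Xi_{t_2,t_3}$ to $\Sigma_{m+1}-\Sigma_m$. These contributions are martingale differences. The Burkholder–Davis–Gundy inequality and (3.4) give
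$$\big(\mathbb E_s|\Sigma_{m+1}-\Sigma_m|^\ell\big)^{1/\ell}\le C_\ell\|\phi\|(a'-a)^\theta\,2^{-m(\theta-1/2)}.\tag{3.5}$$
Since $\theta>1/2$, summing over $m$ yields
$$\mathbb E_s\big|A^{\phi,I}_{a'}-A^{\phi,I}_a\big|^\ell\le C_\ell\|\phi\|^\ell(a'-a)^{\ell\theta}.$$
For large $\ell$, part (a) follows from Kolmogorov's criterion under $\mathbb P(\,\cdot\mid E)$, for each $E\in\mathcal F_s$ of positive probability. Smaller $\ell$ follow by Jensen's inequality.

For (b), the bound (3.5) shows that $\Sigma_m$ approximates the integral uniformly in $j$. For fixed $m$, the sum $\Sigma_m$ associated with $\psi_j$ tends to zero in $L^1$, by (3.4) and Corollary 3.2. So $A_a^{\psi_j,I}\to0$ in probability for each $a$. Part (a) with an exponent in $(\gamma,\theta)$ gives tightness in the $\gamma$-Hölder norm, and (b) follows. ∎

**Corollary 3.4.** *The map $\phi\mapsto A^\phi$ has a unique linear extension to $\mathcal B$ such that $[A^{\phi_j}-A^\phi]_\gamma\to0$ in probability whenever $\phi_j\to\phi$ boundedly.*

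*Proof.* By (2.3), the probability that $\|\mathbf B\|_I\le1$ on every interval of a uniform partition tends to one as the mesh tends to zero. By (3.3) and Proposition 3.3(b), it follows that $[A^{\psi_j}]_\gamma\to0$ in probability whenever regular maps $\psi_j$ tend to $0$ boundedly.

Apply this to differences of regular approximations $\phi_j$ of $\phi$. The paths $A^{\phi_j}$ are Cauchy in probability, and their limit does not depend on the approximation. Continuity along general sequences in $\mathcal B$ follows by mollifying each term and taking a diagonal sequence. ∎

### 3.3 Integrability of the Jacobian

For $\phi\in\mathcal B$, let $K^\phi$ solve the Young equation $dK^\phi=(dA^\phi)K^\phi$ with $K_0^\phi=\mathrm{Id}$. Set
$$J^\phi_t=\hat M_tK^\phi_t,\qquad J^\phi_{t,s}=J_t^\phi(J_s^\phi)^{-1}.$$
For smooth $\phi$, Lemma 3.6 will show that $J^\phi(\mathbf B^\beta)$ is the Jacobian of the cost-augmented system.

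**Theorem 3.5 (Jacobian moments).** *Under Assumption 1.1, for all $\ell,R<\infty$,*
$$\sup_{\|\phi\|\le R}\ \mathbb E\sup_{s,t\in[0,T]}|J^\phi_{t,s}|^\ell<\infty.$$
*If $\phi_j\to\phi$ boundedly, then $\sup_{s,t}|J^{\phi_j}_{t,s}-J^\phi_{t,s}|\to0$ in every $L^\ell$.*

*Proof.* Convergence in probability follows from Corollary 3.4 and continuity of Young equations. By Fatou's lemma and uniform integrability, it suffices to prove the moment bound for regular $\phi$ with $\|\phi\|\le R$.

Fix $j_0\ge1$ with $T2^{-j_0}\le\tau$. Consider the dyadic intervals $I\subseteq[0,T]$ of length $T2^{-j(I)}$ with $j(I)\ge j_0$. Call $I$ *bad* if one of the events
$$E_I=\{\|\mathbf B\|_I>1\},\qquad E'_I=\{[A^{\phi,I}]_\gamma>1\}$$
occurs, and *good* otherwise.

*Step 1: Good intervals.* Let $I=[s,t]$ be good. By (3.3), the path $\widetilde K_a=\hat M_sK^\phi_a(K^\phi_s)^{-1}\hat M_s^{-1}$ solves $d\widetilde K=(dA^{\phi,I})\widetilde K$ with $\widetilde K_s=\mathrm{Id}$. Also $J^\phi_{a,s}=\hat M_{a,s}\widetilde K_a$. Lemma 2.1(a) and the Young estimate give a deterministic $C_0\ge1$, independent of $I$ and $\phi$, such that
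$$|J^\phi_{a',a}|\le C_0\qquad\text{for all }a,a'\in I.\tag{3.6}$$

*Step 2: Families of bad intervals.* Fix $m>1$. By (2.3), Proposition 3.3(a) and Markov's inequality, for $I=[s,t]$,
$$\mathbb P(E_I)\le\epsilon_I^4,\qquad\mathbb P(E'_I\mid\mathcal F_s)\le\epsilon_I^2,\qquad\text{where }\epsilon_I=C_{m,R}\,2^{-mj(I)}.$$
Let $\mathcal A$ be a finite family of these intervals with disjoint interiors. Lemma 2.4 gives $\mathbb P(\bigcap_{\mathcal A}E_I)\le\prod_{\mathcal A}\epsilon_I^2$. Since $E'_{[s,t]}\in\mathcal F_t$, successive conditioning gives the same bound for $\mathbb P(\bigcap_{\mathcal A}E'_I)$.

Split $\mathcal A$ in all possible ways into $\mathcal A_1$ and $\mathcal A_2$, according to which event occurs. The Cauchy–Schwarz inequality gives
$$\mathbb P(\text{every }I\in\mathcal A\text{ is bad})\le\sum_{\mathcal A_1\sqcup\mathcal A_2=\mathcal A}\mathbb P\Big(\bigcap_{\mathcal A_1}E_I\Big)^{1/2}\mathbb P\Big(\bigcap_{\mathcal A_2}E'_I\Big)^{1/2}\le\prod_{I\in\mathcal A}2\epsilon_I.\tag{3.7}$$

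*Step 3: Counting bisections.* Start from the intervals of generation $j_0$, and keep bisecting those that are bad. Since $\sum_I\epsilon_I<\infty$, the Borel–Cantelli lemma shows that this stops almost surely. Let $\mathcal T$ be the set of intervals that were bisected. The final partition consists of $2^{j_0}+\#\mathcal T$ good intervals, so (3.6) gives
$$\sup_{s,t}|J^\phi_{t,s}|\le C_0^{\,2^{j_0}+\#\mathcal T}.$$

The minimal elements of $\mathcal T$ under inclusion form a family $\mathcal A$ of bad intervals with disjoint interiors. Every element of $\mathcal T$ contains one of them, so $\#\mathcal T\le\sum_{I\in\mathcal A}j(I)$. Summing over all possible families, including the empty one, and using (3.7), we obtain
$$\mathbb E\,C_0^{\ell\#\mathcal T}\le\sum_{\mathcal A}\prod_{I\in\mathcal A}2\epsilon_IC_0^{\ell j(I)}\le\prod_I\big(1+2\epsilon_IC_0^{\ell j(I)}\big)\le\exp\Big(2C_{m,R}\sum_{j\ge j_0}\big(2^{1-m}C_0^\ell\big)^j\Big).$$
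This is finite once $m$ is chosen with $2^{m-1}>C_0^\ell$. ∎

### 3.4 The state and adjoint equations

**Lemma 3.6 (Smooth variations).** *Let $\phi=(\beta,\phi^0)$ and $\psi=(\delta,\psi^0)$ be smooth. Let $x^\lambda$ be the usual RDE solution of (2.5) with $\beta+\lambda\delta$ in place of $\beta$, and set $\hat x_t^\lambda=\big(x_t^\lambda,\int_0^t(\phi^0+\lambda\psi^0)(s,x_s^\lambda)\,ds\big)$. Then $\lambda\mapsto\hat x^\lambda_t$ is $C^1$, and*
$$\partial_\lambda\hat x^\lambda_t=\int_0^tJ_{t,s}^{\phi+\lambda\psi}(\mathbf B^{\beta+\lambda\delta})\,(\hat\sigma\psi)(s,x_s^\lambda)\,ds.\tag{3.8}$$

*Proof.* First replace $\mathbf B$ by a smooth driver $z$. The Jacobian of the augmented equation with coefficient $\phi$ solves
$$\dot J=\operatorname{diag}\Big(\sum_i\nabla\sigma_i\,(\dot z^i+\beta^i),\,0\Big)J+Q^\phi J,$$
where $\sigma_i$ are the columns of $\sigma$ and the coefficients are evaluated along the solution. By the product rule, $\hat MK^\phi$ evaluated at $z+\int\beta(t,x_t)\,dt$ solves the same equation. So (3.8) is the usual parameter-derivative formula for ordinary differential equations.

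Both $\hat x^\lambda_t$ and the right side of (3.8) are jointly continuous in $\lambda$ and the rough driver. The identity, integrated in $\lambda$, therefore extends to $\mathscr C$. ∎

**Theorem 3.7 (State equation).** *Under Assumption 1.1, equation (2.5) has a unique adapted solution for each $\phi\in\mathcal B$. If smooth maps $\phi_j$ tend to $\phi$ boundedly, then $\mathbf B^{\beta_j}\to\mathbf B^\beta$ in $\mathscr C$ in probability.*

For autonomous coefficients, smooth $\sigma$ and $H\in(1/3,1/2)$, well-posedness is known from [19]. In our setting it follows quickly from Theorem 3.5.

*Proof.* Let $x^j$ be the usual solution for $\beta_j$. Apply Lemma 3.6 to the segment from $(\beta_i,0)$ to $(\beta_j,0)$. Then (2.6), Hölder's inequality and Theorem 3.5 give
$$\mathbb E\|x^i-x^j\|_\infty\le C\|\beta_i-\beta_j\|_{L^2(\mu)},$$
where $C$ depends on $\sup_j\|\phi_j\|$. So $x^j$ converges in $L^1(\Omega,C([0,T],\mathbb R^n))$ to an adapted process $x$.

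By (2.6), every bounded Borel $\varphi$ satisfies
$$\mathbb E\int_0^T|\varphi(t,x_t^j)|\,dt\le C\|\varphi\|_{L^2(\mu)}.$$
This passes to $x$ for continuous $\varphi$. It then holds for $x$ and all bounded Borel $\varphi$, by approximation in $L^2(\mu+\mu')$, where $\mu'$ is the occupation measure of $x$. Consequently,
$$\mathbb E\int_0^T|\beta_j(t,x^j_t)-\beta(t,x_t)|\,dt\le C\|\beta_j-\beta_i\|_{L^2(\mu)}+\mathbb E\int_0^T|\beta_i(t,x^j_t)-\beta_i(t,x_t)|\,dt+C\|\beta_i-\beta\|_{L^2(\mu)}.$$
Let $j\to\infty$ and then $i\to\infty$. We obtain $\mathbf B^{\beta_j}\to T_k\mathbf B$ in probability, with $k=\int\beta(t,x_t)\,dt$. Passing to the limit in $x^j=X(\mathbf B^{\beta_j})$ shows that $x$ is a solution.

For uniqueness we use the dual Yamada–Watanabe argument (see [27]). The solution $x$ is a measurable function of $(x_0,B)$. By Lemma 2.3, any other solution has the same joint law with $(x_0,B)$, so it equals the same function almost surely. ∎

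**Definition 3.8 (Adjoint equation).** Let $\phi\in\mathcal B$, let $x$ solve (2.5), and evaluate $M$ and $A^\phi$ at $\mathbf B^\beta$. A continuous process $p$ solves
$$dp_t=-\big(\nabla(\sigma\beta)^\top p_t+\mathfrak p_0\nabla\phi^0\big)(t,x_t)\,dt-\nabla\sigma(t,x_t)^\top p_t\,d\mathbf B_t\tag{3.9}$$
if, almost surely, $\pi_t=(M_t^\top p_t,\mathfrak p_0)$ is $\gamma$-Hölder and solves the Young equation $d\pi=-(dA^\phi)^\top\pi$. Equation (1.2) is the case $\phi=\phi^\kappa$.

For regular $\phi$ this agrees with the usual linear RDE. Indeed, the Young equation then reads
$$d(M^\top p)=-M^\top\big((\sigma\nabla\beta)^\top p+\mathfrak p_0\nabla\phi^0\big)dt.$$
Since $d(M^{-\top})=-\sum_i\nabla\sigma_i^\top M^{-\top}(d\mathbf B^i+\beta^idt)$ and $\nabla(\sigma\beta)=\sigma\nabla\beta+\sum_i\beta^i\nabla\sigma_i$, the product rule gives (3.9).

**Proposition 3.9 (Existence and stability of the adjoint).** *Let $\phi\in\mathcal B$. For each terminal value, (3.9) has a unique solution, given by*
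$$(p_t,\mathfrak p_0)=J^\phi_{T,t}(\mathbf B^\beta)^\top(p_T,\mathfrak p_0).\tag{3.10}$$
*Suppose $p_T=\Gamma(x_T)$ with $\Gamma$ bounded and continuous. Then $\|p\|_\infty$ has all moments. If smooth maps $\phi_j$ tend to $\phi$ boundedly, with states $x^j$ and classical adjoints $p^j$ satisfying $p_T^j=\Gamma(x_T^j)$, then $\|p^j-p\|_\infty\to0$ in every $L^\ell$.*

*Proof.* The Young equation says that $(K^\phi_t)^\top\pi_t$ is constant, which is (3.10). The moment bound follows from Theorem 3.5 and (2.6).

Let $P^\phi$ be the path-valued functional $(J^\phi_{T,\cdot})^\top(\Gamma(X_T),\mathfrak p_0)$. By (2.6), with supremum norms in time,
$$\|p^j-p\|_{L^\ell}\le C\|P^{\phi_j}-P^{\phi_i}\|_{L^{2\ell}}+\|P^{\phi_i}(\mathbf B^{\beta_j})-P^{\phi_i}(\mathbf B^\beta)\|_{L^\ell}+C\|P^{\phi_i}-P^\phi\|_{L^{2\ell}}.$$
For fixed $i$, the functional $P^{\phi_i}$ is continuous on $\mathscr C$. The middle term therefore vanishes as $j\to\infty$, by Theorem 3.7 and the uniform moment bounds. The other two terms vanish as $j$ and then $i$ tend to infinity, by Theorem 3.5. ∎

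## 4. The Pontryagin Maximum Principle

In this section $g$ and $h$ are Borel with at most linear growth, unless more is stated.

### 4.1 Needle-like variations

For $\phi\in\mathcal B$, define
$$\Theta^\phi=\Big(g(X_T)+\int_0^T\phi^0(t,X_t)\,dt,\ h(X_T)\Big),\qquad\Psi(\phi)=\mathbb E[\rho^\beta\Theta^\phi]\in\mathbb R^{1+q}.$$
By (2.6), $\Psi(\phi^\kappa)$ lists the cost and the constraint values of $\kappa$. By Corollary 3.2, $\Psi$ is continuous under bounded convergence.

Fix $\phi$, with state $x$. Let $\mathbb Q=\rho^\beta\mathbb P$ and $\mu^\beta(dt,dz)=dt\,\mathbb P(x_t\in dz)$, and let $e_0=(1,0,\dots,0)\in\mathbb R^{1+q}$. We have $\Theta^\phi\in L^2(\mathbb Q)$, because $x_0$ keeps its law under $\mathbb Q$ and $\|X-x_0\|_\infty$ has all moments.

**Lemma 4.1 (Variation formula).** *There is $V\in L^2(\mu^\beta,\mathbb R^{(1+q)\times d})$ with the following property. For $\psi=(\delta,\psi^0)\in\mathcal B$, set*
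$$L\psi=\int(V\delta+e_0\psi^0)\,d\mu^\beta.$$
*For each $R$ there is a bounded function $\omega$ with $\omega(0+)=0$ such that, whenever $E\subseteq[0,T]$ is Borel, $c\le R$ and $|\psi(t,x)|\le c\mathbf 1_E(t)$,*
$$|\Psi(\phi+\psi)-\Psi(\phi)-L\psi|\le c^2|E|\,\omega(|E|).\tag{4.1}$$
*For fixed $\beta$, the map $\Theta^\phi\mapsto V$ is linear and bounded from $L^2(\mathbb Q)$ to $L^2(\mu^\beta)$.*

*Proof.* The process $W^\beta=W-\int\mathcal R\beta$ is a $\mathbb Q$-Brownian motion. By Itô's isometry and the Riesz theorem, there is a predictable matrix process $Z\in L^2(dt\otimes\mathbb Q)$, with norm at most $\|\Theta^\phi\|_{L^2(\mathbb Q)}$, such that
$$\mathbb E^{\mathbb Q}\Big[\Theta^\phi\int_0^T\zeta\cdot dW^\beta\Big]=\mathbb E^{\mathbb Q}\int_0^TZ_t\zeta_t\,dt$$
for all predictable square-integrable $\zeta$. Since $\mathcal R$ is bounded on $L^2$, the map $\delta\mapsto\mathbb E^{\mathbb Q}\int Z\,\mathcal R\delta\,dt$ is bounded on $L^2(\mu^\beta)$. Let $V$ represent it. The last assertion follows from this construction.

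Now put $\zeta=\mathcal R\delta$, and let $\mathcal E$ be the stochastic exponential of $\int\zeta\cdot dW^\beta$. Then $\rho^{\beta+\delta}=\rho^\beta\mathcal E_T$. Pathwise, $\|\zeta\|_{L^1}\le Cc|E|$ and $\|\zeta\|_{L^2}\le Cc|E|^{1/2}$. By Doob's inequality, $\mathcal E^*=\sup_t|\mathcal E_t-1|$ satisfies $\|\mathcal E^*\|_{L^2(\mathbb Q)}\le C_R\,c|E|^{1/2}$.

Using $\mathcal E_T-1=\int\mathcal E\zeta\cdot dW^\beta$, we find
$$\Psi(\phi+\psi)-\Psi(\phi)-L\psi=\mathbb E^{\mathbb Q}\int_0^T(\mathcal E_t-1)Z_t\zeta_t\,dt+e_0\,\mathbb E^{\mathbb Q}\Big[(\mathcal E_T-1)\int_0^T\psi^0(t,X_t)\,dt\Big].$$
The last term is at most $C_Rc^2|E|^{3/2}$. In the first term, use the $L^1$ bound on $\zeta$ where $|Z|\le|E|^{-1/4}$, and the $L^2$ bound elsewhere. This bounds it by
$$C_R\,c^2|E|\Big(|E|^{1/4}+\big\|Z\mathbf 1_{\{|Z|>|E|^{-1/4}\}}\big\|_{L^2(dt\otimes\mathbb Q)}\Big),$$
which proves (4.1). ∎

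For $\mathfrak p\in\mathbb R^{1+q}$, define
$$\bar p=(\sigma^+)^\top V^\top\mathfrak p\in L^2(\mu^\beta,\mathbb R^n).\tag{4.2}$$

**Proposition 4.2 (Identification with the adjoint).** *Suppose $g,h$ are $C^1$ with bounded derivatives. Let $p$ solve (3.9) with terminal value (1.3). Then $\bar p(t,x_t)=\mathbb E[p_t\mid x_t]$ for almost every $t$.*

*Proof.* Let $\Gamma=\mathfrak p_0\nabla g+\sum_i\mathfrak p_i\nabla h_i$, and define
$$\Lambda(\phi,\psi)=\mathbb E\Big[\rho^\beta\int_0^T(\Gamma(X_T),\mathfrak p_0)^\top J^\phi_{T,t}\,(\hat\sigma\psi)(t,X_t)\,dt\Big].$$
By Corollary 3.2 and Theorem 3.5, $\Lambda$ is bounded on bounded subsets of $\mathcal B\times\mathcal B$ and jointly continuous under bounded convergence. For smooth $\phi$ and $\psi$, Lemma 3.6, the chain rule and (2.6) give
$$\mathfrak p^\top\big(\Psi(\phi+\varepsilon\psi)-\Psi(\phi)\big)=\int_0^\varepsilon\Lambda(\phi+\lambda\psi,\psi)\,d\lambda.$$
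By mollification and dominated convergence, this holds for all $\phi,\psi\in\mathcal B$.

Divide by $\varepsilon$ and let $\varepsilon\to0$, using (4.1) with $E=[0,T]$. We obtain $\mathfrak p^\top L\psi=\Lambda(\phi,\psi)$. Now take $\psi=(\sigma^+\eta,0)$ with $\eta$ smooth. By (2.6) and (3.10), the identity becomes
$$\mathbb E\int_0^T\bar p(t,x_t)^\top\eta(t,x_t)\,dt=\mathbb E\int_0^Tp_t^\top\eta(t,x_t)\,dt.$$
Smooth functions are dense in $L^2(\mu^\beta)$, so the claim follows. ∎

### 4.2 Proof of Theorems 1.2 and 1.3

Let $\kappa$ be optimal, and apply Lemma 4.1 at $\phi=\phi^\kappa$. We use the classical combination of separation and Brouwer's theorem [28, Chapter 12]. Define the convex sets
$$\mathcal K=\operatorname{conv}\{L(\phi^{\kappa'}-\phi^\kappa):\kappa'\text{ a feedback law}\},\qquad\mathcal D=(-\infty,0)\times\big(S-\mathbb E[h(x_T)]\big).$$
We have $0\in\mathcal K\cap\overline{\mathcal D}$, and $\varepsilon\mathcal D\subseteq\mathcal D$ for $\varepsilon\in(0,1]$. Optimality means that $\Psi(\phi^{\kappa'})-\Psi(\phi^\kappa)\notin\mathcal D$ for every $\kappa'$.

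**Step 1: The origin is not interior to $\mathcal K-\mathcal D$.** Suppose it is. Then some simplex with vertices in $\mathcal K-\mathcal D$ contains a ball $\{|\xi|\le\varrho\}$ with $\varrho>0$. Barycentric coordinates give finitely many laws $\kappa_i$, continuous weights $\lambda_i(\xi)\ge0$ with sum one, and points $z(\xi)\in\mathcal D$ such that
$$\xi=\sum_i\lambda_i(\xi)\,L(\phi^{\kappa_i}-\phi^\kappa)-z(\xi)\qquad\text{for }|\xi|\le\varrho.\tag{4.3}$$

Let $\varepsilon\in(0,1)$, and divide $[0,T]$ into $m$ equal cells. Within each cell, use the laws $\kappa_i$ on consecutive intervals of relative lengths $\varepsilon\lambda_i(\xi)$, and use $\kappa$ on the remainder. This defines a feedback law $\kappa_\xi$ that agrees with $\kappa$ outside a set of times of measure $\varepsilon T$.

By the form of $L$, there are $l_i\in L^1([0,T],\mathbb R^{1+q})$ with $L(\mathbf 1_E(\phi^{\kappa_i}-\phi^\kappa))=\int_El_i\,dt$ for every Borel set $E$. Let $l_i^{(m)}$ be the cell average of $l_i$. By (4.1) and (4.3),
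$$\Psi(\phi^{\kappa_\xi})-\Psi(\phi^\kappa)=\varepsilon\xi+\varepsilon z(\xi)+e(\xi),\qquad|e(\xi)|\le C\varepsilon\,\omega(\varepsilon T)+\sum_i\|l_i-l_i^{(m)}\|_{L^1}.$$
Choose first $\varepsilon$ small and then $m$ large, so that $|e(\xi)|\le\varepsilon\varrho$ on the ball.

The map $e$ is continuous, because $\xi_j\to\xi$ implies $\phi^{\kappa_{\xi_j}}\to\phi^{\kappa_\xi}$ boundedly. Brouwer's theorem gives a point with $\xi=-e(\xi)/\varepsilon$. At this point,
$$\Psi(\phi^{\kappa_\xi})-\Psi(\phi^\kappa)=\varepsilon z(\xi)\in\mathcal D,$$
which contradicts optimality.

**Step 2: Multipliers.** By Step 1 there is $\mathfrak p\ne0$ with $\mathfrak p^\top(k-z)\le0$ for all $k\in\mathcal K$ and $z\in\overline{\mathcal D}$. Taking $k=0$ gives $\mathfrak p_0\le0$ and (1.4). Rescale so that $\mathfrak p_0\in\{-1,0\}$. Taking $z=0$ and using (4.2) gives, for every feedback law $\kappa'$,
$$\mathbb E\int_0^T\Delta_t\big(\kappa'(t,y_t)\big)\,dt\le0,\tag{4.4}$$
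where
$$\Delta_t(v)=\mathcal H(t,x_t,v,\bar p(t,x_t),\mathfrak p_0)-\mathcal H(t,x_t,u_t,\bar p(t,x_t),\mathfrak p_0).$$

**Step 3: Maximality condition.** Let $v$ range over a countable dense subset of $U$, and let $O$ range over a countable algebra generating the Borel sets of $\mathbb R^{n_y}$. For a Borel set $E\subseteq[0,T]$, take $\kappa'=v$ on $E\times O$ and $\kappa'=\kappa$ elsewhere. Since $E$ is arbitrary, (4.4) shows that, outside one null set of times,
$$\mathbb E[\mathbf 1_O(y_t)\Delta_t(v)]\le0\qquad\text{for all such }v\text{ and }O.$$
Enlarge the null set so that $\bar p(t,x_t)$ is integrable outside it. The inequality extends to all Borel $O$ by the monotone class theorem. It extends to all $v\in U$ by continuity in the control and dominated convergence. This is (1.5) with $\bar p(t,x_t)$ in place of $p_t$.

**Step 4: Adjoint equation and conclusion.** Under the assumptions of Theorem 1.2, let $p$ be the solution of (1.2)–(1.3) given by Proposition 3.9. It has all moments. By Proposition 4.2, $\mathbb E[p_t\mid x_t]=\bar p(t,x_t)$. The Hamiltonian is affine in $p$, and $u_t$ and $y_t$ are functions of $x_t$. The tower property therefore turns Step 3 into (1.5). This proves Theorem 1.2.

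For Theorem 1.3, only the convergence statement remains. Let $\bar p^j$ be given by (4.2) for the terminal data $(g_j,h_j)$, with the same $\phi^\kappa$ and $\mathfrak p$. By the last assertion of Lemma 4.1, $\bar p^j\to\bar p$ in $L^2(\mu^\beta)$. Proposition 4.2 does not use optimality, and it gives $\bar p^j(t,x_t)=\mathbb E[p^j_t\mid x_t]$. ∎

## 5. Application: optimal state feedback

Under the usual convexity assumptions, the class of Borel feedback laws contains a minimizer. The next result is a fractional analogue of existence theorems such as that of Beneš [12].

**Proposition 5.1.** *Let Assumption 1.1 hold with $H<1/2$ and $y(t,x)=x$. Let $U$ be compact and convex, let $b(t,x,v)=b_0(t,x)+b_1(t,x)v$ with $b_0,b_1$ bounded and Borel, and let $f$ be convex in $v$. Let $g,h$ be Borel with at most linear growth. If (OCP) is feasible, then it has a solution.*

*Proof.* We first claim that, if uniformly bounded Borel maps $\psi_j$ tend to zero weak-$*$ in $L^\infty([0,T]\times\mathbb R^n)$, then
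$$\int_0^T\psi_j(r,X_r)\,dr\to0\quad\text{in }L^2(\Omega).\tag{5.1}$$
Partition $[0,T]$ into intervals $I=[s,t]$ of length $\eta\le\tau$. For $r\in(s,t]$, apply Lemma 3.1 to a countable dense family of test functions. As in Corollary 3.2, the conditional measure $\mathbb E_s[\chi_{s,r};X_r\in\cdot\,]$ is almost surely absolutely continuous. By Fubini's theorem and weak-$*$ convergence,
$$\mathbb E_s\int_I\chi_{s,r}\,\psi_j(r,X_r)\,dr\to0$$
almost surely, and hence in $L^2$. By orthogonality of martingale differences, the sum of these terms over $I$ differs from the integral in (5.1), in $L^2$, by at most
$$C\eta^{1/2}+C\max_I\mathbb P(\|\mathbf B\|_I>1)^{1/2}.$$
Letting $\eta\to0$ proves (5.1). By truncation, (5.1) also holds with any deterministic integrable weight in $r$.

Now take a feasible minimizing sequence $\kappa_j$. Along a subsequence, $(\kappa_j,f^{\kappa_j})$ converges weak-$*$ to some $(\kappa,\bar f)$. By Mazur's lemma and convexity, $\kappa\in U$ and $f^\kappa\le\bar f$ almost everywhere. Choose a $U$-valued Borel version of $\kappa$.

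The maps $\beta_j=\sigma^+b^{\kappa_j}$ converge weak-$*$ to $\beta=\sigma^+b^\kappa$. By (2.4) and the weighted form of (5.1), $\mathcal R\beta_j\to\mathcal R\beta$ in $L^2([0,T]\times\Omega)$. Hence $\rho^{\beta_j}\to\rho^\beta$ in $L^2$. Applying (5.1) to the running costs then gives $\Psi(\phi^{\kappa_j})\to\Psi((\beta,\bar f))$. Since $S$ is closed and $f^\kappa\le\bar f$, the law $\kappa$ is feasible and optimal. ∎

For example, suppose also that $U=[-1,1]^{n_u}$ and that $f$ does not depend on the control. Theorem 1.3 then shows that every optimal law satisfies the switching rule
$$u^i_t=\operatorname{sign}\big((b_1^\top\bar p)_i(t,x_t)\big)$$
almost everywhere on the set where the switching function is nonzero. No regularity of the switching set is needed.

## 6. Conclusion and outlook

For uniformly elliptic fractional noise with $1/4<H<1/2$, the rough stochastic PMP keeps its pathwise form when the bounded drift, the bounded running cost and the feedback law are only measurable in the state. The proof rests on Theorem 3.5, which bounds the moments of the Jacobian without using any derivative of the drift.

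Several cases are not covered. For degenerate $\sigma$, Remark 1.4 shows that some substitute for ellipticity is needed, and a Hörmander condition with suitable Hölder regularity is a natural candidate. For $H>1/2$, the integral of a bounded measurable drift need not be a Cameron–Martin path, so Lemma 2.3 is unavailable. Finally, Proposition 3.9 shows that adjoints are stable under smoothing, which suggests applying the shooting method of [1] to mollified problems. We have not proved that such a scheme converges.

## References

[1] T. Lew, *Rough stochastic Pontryagin maximum principle and an indirect shooting method*, arXiv:2502.06726.

[2] J. Diehl, P. K. Friz, P. Gassiat, *Stochastic control with rough paths*, Appl. Math. Optim. 75 (2017).

[3] U. Horst, H. Zhang, *Pontryagin maximum principle for rough stochastic systems and pathwise stochastic control*, arXiv:2503.22959.

[4] P. K. Friz, U. Horst, S. Theodorakopoulos, H. Zhang, *On the Pontryagin maximum principle for rough stochastic differential equations*, arXiv:2610.36653.

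[5] E. Ashkarian, P. Chakraborty, H. Honnappa, S. Tindel, *The Pontryagin maximum principle and Q-functions in rough environments*, arXiv:2601.05354.

[6] Y. Han, Y. Hu, J. Song, *Maximum principle for general controlled systems driven by fractional Brownian motions*, arXiv:1203.3182.

[7] Y. Zheng, Y. Hu, *The global maximum principle for optimal control of partially observed stochastic systems driven by fractional Brownian motion*, arXiv:2212.05334.

[8] O. Menoukeu-Pamen, L. Tangpi, *Maximum principle for stochastic control of SDEs with measurable drifts*, arXiv:2101.06205.

[9] A. M. Bogso, R. Likibi Pellat, W. Kuissi Kamdem, O. Menoukeu Pamen, *Stochastic optimal control for systems with drifts of bounded variation: a maximum principle approach*, arXiv:2505.09309.

[10] K. Du, Q. Wei, *Optimal control of SDEs with merely measurable drift: an HJB approach*, arXiv:2509.01054.

[11] W. H. Fleming, *Optimal control of partially observable diffusions*, SIAM J. Control 6 (1968).

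[12] V. E. Beneš, *Existence of optimal stochastic control laws*, SIAM J. Control 9 (1971).

[13] U. G. Haussmann, *A Stochastic Maximum Principle for Optimal Control of Diffusions*, Longman, 1986.

[14] A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not. (2007).

[15] R. Catellier, M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl. 126 (2016).

[16] L. Galeati, M. Gerencsér, *Solution theory of fractional SDEs in complete subcritical regimes*, Forum Math. Sigma 13 (2025).

[17] K. Dareiotis, M. Gerencsér, *Path-by-path regularisation through multiplicative noise in rough, Young, and ordinary differential equations*, arXiv:2207.03476.

[18] R. Catellier, R. Duboscq, *Regularization by noise for rough differential equations driven by Gaussian rough paths*, arXiv:2207.04251.

[19] K. Dareiotis, M. Gerencsér, K. Lê, C. Ling, *Regularisation by Gaussian rough path lifts of fractional Brownian motions*, arXiv:2412.01645.

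[20] T. Cass, C. Litterer, T. Lyons, *Integrability and tail estimates for Gaussian rough differential equations*, Ann. Probab. 41 (2013).

[21] K. Lê, *A stochastic sewing lemma and applications*, Electron. J. Probab. 25 (2020).

[22] W.-K. Chen, N. Dafnis, G. Paouris, *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*, Adv. Math. 280 (2015).

[23] P. K. Friz, N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[24] L. Coutin, Z. Qian, *Stochastic analysis, rough path analysis and fractional Brownian motions*, Probab. Theory Related Fields 122 (2002).

[25] D. Nualart, Y. Ouknine, *Regularization of differential equations by fractional noise*, Stochastic Process. Appl. 102 (2002).

[26] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[27] A. S. Cherny, *On the uniqueness in law and the pathwise uniqueness for stochastic differential equations*, Theory Probab. Appl. 46 (2002).

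[28] A. A. Agrachev, Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
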